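# How Many Sources Does Concatenation Need? Sharp PIP-Loss Thresholds for Meta-Embeddings in the Spiked Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted concatenation combines word embeddings by rescaling their dimensions and placing them side by side. We ask how many sources it needs to recover a direction of the ideal embedding that lies below the noise level of each source. We use the pairwise inner product (PIP) loss and assume that the sources come from independent, equally noisy Gaussian perturbations of one fixed-rank signal matrix over $n\to\infty$ words, with no signal eigenvalue exactly at the noise level. When the weights are computed from spectra, the $i$-th weak direction is recovered at a sharp threshold of $e^{(\gamma_i+o(1))n}$ sources, and we give $\gamma_i$ in closed form. Encoding each source separately by an arbitrary nonlinear map does not lower this threshold. Dimension weights chosen by an oracle that knows the ideal embedding still need $e^{\Theta(\sqrt n)}$ sources, and we find their exact limiting loss. By contrast, for a rank-one signal, a singular value decomposition applied after concatenation succeeds with any $N\gg n\log n$ sources.

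## 1 Introduction

A meta-embedding merges several pretrained word embeddings, called sources, into one. Concatenation is the simplest way of doing so. Bollegala [2022] bounded the PIP loss of weighted concatenation by a bias term and several variance terms, and derived weights that minimise this bound by matching spectra. The bias term consists of the weakest directions of the ideal embedding, and it shrinks as source dimensions are added. That work also suggests rotating the sources to reduce the remaining variance.

This raises the question of how far the approach can be taken. Can better weights, rotations or more sources recover directions that no single source resolves? We answer this in a fixed-rank form of the signal-plus-Gaussian-noise model that Bollegala uses to estimate the weights. All sources share one signal matrix and one noise level. A direction is *weak* if its eigenvalue is below the noise level and *strong* if it is above, and we exclude equality.

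**Contributions:** In this model, with $n\to\infty$ words and $N$ sources, we prove the following.

- If each source is encoded separately, with access to the spectra of all sources, the optimal PIP loss is an explicit step function of $(\log N)/n$ away from its jumps (Theorem 1). Dimension weighting attains it. Stronger directions can raise the exponent needed for a weaker one.
- If an oracle chooses the dimension weights, and the sources have at least as many dimensions as the signal, the optimal loss is an explicit continuous function of $(\log N)/\sqrt n$ (Theorem 2). Oracle rotations leave it unchanged for sources of dimensionality $o(\sqrt n)$.
- For a rank-one signal, $N\gg n\log n$ one-dimensional sources suffice if the concatenation is followed by a singular value decomposition (SVD), as shown in Proposition 2. The barriers are therefore caused by concatenation itself.

## 2 Related Work

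Yin and Schütze [2016] studied concatenation, and SVD after concatenation, as meta-embedding methods. Yin and Shen [2018] introduced the PIP loss and analysed it for one noisy signal matrix. Bollegala [2022] extended their upper bound to weighted concatenation. We know of no published lower bound on the number of sources that concatenation requires.

For one matrix, the top eigenvector is asymptotically orthogonal to a weak direction [Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011], and optimal shrinkage discards it [Donoho and Feldman, 2022]. The closest work on several matrices is by Baharav et al. [2025], who find optimal weights for stacking singular vectors before a further SVD. With a fixed number of matrices, that method needs at least one matrix in which the direction is strong. Fan et al. [2019] average eigenprojectors before an eigendecomposition, and Agterberg [2026] studies the limits of estimating a common subspace from many matrices. These methods all process the sources jointly, whereas our lower bounds concern the concatenation itself.

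Our proofs use the asymptotics of spherical integrals and the large deviations of extreme eigenvalues [Guionnet and Maïda, 2005; Maïda, 2007; Guionnet and Husson, 2022]. The rate functions behind our exponents are theirs. The alignment of a rare outlier with a rank-one signal was studied by Biroli and Guionnet [2020]. We show that waiting for such outliers is optimal among all separate encodings. We also use the symmetry argument of Fan et al. [2019] and the Gaussian envelope for the Bingham distribution of Kent et al. [2018].

## 3 Concatenating Many Noisy Sources

Fix $\alpha\in[0,1]$, an integer $d$, and $\theta_1\ge\dots\ge\theta_d>0$ with every $\theta_i\ne1$. Let $U=[u_1,\dots,u_d]\in\mathbb R^{n\times d}$ be a uniformly random orthonormal frame, and let $\Theta=\operatorname{diag}(\theta_i)$. The signal matrix, the ideal embedding and its PIP matrix are
$$M=U\Theta U^\top,\qquad E=U\Theta^\alpha,\qquad K=EE^\top=\sum_i\ell_iu_iu_i^\top,\quad \ell_i=\theta_i^{2\alpha}.$$

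Source $j$ is trained on $Y_j=M+W_j$. The $W_j$ are symmetric Gaussian matrices with density proportional to $\exp(-\frac n4\operatorname{tr}W^2)$, independent of each other and of $U$. Thus eigenvalues are measured in units of $\sigma\sqrt n$, where $\sigma^2$ is the off-diagonal noise variance. Direction $i$ is weak when $\theta_i<1$.

For a symmetric matrix, write $\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues and $v_1,v_2,\dots$ for the unit eigenvectors. The source embedding $E_j$ has columns $|\mu_a(Y_j)|^\alpha v_a(Y_j)$ for $a\le k$. A meta-embedding $\hat E$ has PIP matrix $\hat K=\hat E\hat E^\top$ and squared PIP loss
$$L(\hat E)=\|K-\hat K\|_F^2.$$
A *dimension-weighted concatenation* is $[E_1C_1,\dots,E_NC_N]$ with diagonal $C_j$. We do not normalise the weights.

### 3.1 The Cost of Positivity

Let $P_0=I-UU^\top$ and $b_i=u_i^\top\hat Ku_i\ge0$. By Cauchy–Schwarz,
$$L(\hat E)\ \ge\ \sum_i(\ell_i-b_i)^2+\frac{(\operatorname{tr}P_0\hat K)^2}{n}.\tag{1}$$
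The PIP matrix of a concatenation is a sum of positive semidefinite matrices, so the traces contributed by the noise cannot cancel. A bounded loss allows only $\operatorname{tr}\hat K=O(\sqrt n)$. To make $b_i$ of constant order, a concatenation must therefore contain columns whose squared cosine with $u_i$ is of order at least $n^{-1/2}$. Our theorems determine how many sources it takes to find them.

### 3.2 Weights Computed from Spectra

Call $\hat E=[F_1,\dots,F_N]$ a *blind concatenation* if each $F_j$ is a measurable function of $Y_j$, the eigenvalues of all of $Y_1,\dots,Y_N$, and independent randomness. The blocks may have any number of columns, and the functions may depend on $\Theta$.

This class contains the source-weighted and dimension-weighted methods of Bollegala [2022], whether the ideal spectrum is known or estimated. Their noise estimate is a function of the difference of two half-corpus matrices, which is independent of $Y_j$ and $U$ in the Gaussian model.

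For $0<\tau<1$ and $\theta\ge\tau$, let
$$h(\theta,\tau)=\begin{cases}\frac14\left(\frac1\tau-\theta\right)^2+\frac12\big(1-\theta\tau+\log(\theta\tau)\big),&\theta\tau<1,\\ 0,&\theta\tau\ge1.\end{cases}$$
Set $\gamma_i=0$ for strong directions. For weak directions set
$$\gamma_i=h(\theta_i,\theta_i)+\sum_{l:\,\theta_l>\theta_i}h(\theta_l,\theta_i),\qquad\text{where }h(\theta,\theta)=\frac{\theta^{-2}-\theta^2}{4}+\log\theta>0.\tag{2}$$

**Theorem 1.** *Suppose $(\log N)/n\to\gamma\in(0,\infty)\setminus\{\gamma_1,\dots,\gamma_d\}$. Then*
$$\inf_{\hat E\text{ blind}}\mathbb E\,L(\hat E)\ \longrightarrow\ \sum_{i:\,\gamma_i>\gamma}\ell_i^2 .$$
*For any $k>d$, this limit is attained by a dimension-weighted concatenation in which $C_j$ depends on the data only through the top $d+1$ eigenvalues of $Y_j$.*

*Proof.* See Appendix B. ∎

The attaining rule has the same risk for every $U$, so the limit is also minimax.

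The first term of $\gamma_i$ is the cost of a rare source with an eigenvalue beyond $\theta_i+1/\theta_i$. Stronger directions claim such outliers first, so each of them must also be given one. This produces the sum in (2). For example, a lone direction with $\theta=0.5$ has exponent about $0.244$. In the presence of a direction with $\theta=0.9$, its exponent is about $0.423$.

An exponential barrier also holds when the ideal dimensionality grows.

**Proposition 1.** *Let $d=o(n)$, and let $\Theta$ depend arbitrarily on $n$. Fix $\theta\in(0,1)$ and suppose $\limsup(\log N)/n<h(\theta,\theta)$. Then every blind concatenation satisfies*
$$\mathbb E\,L(\hat E)\ge(1-o(1))\sum_{i:\,\theta_i\le\theta}\ell_i^2 .$$

*Proof.* See Appendix B.1. ∎

### 3.3 Oracle Weights and Rotations

We return to fixed $\Theta$ and let the weights depend on all the data and on $E$ itself. A lower bound then applies to every way of learning dimension weights, including supervised ones. Put $\kappa_i=\max(1-\theta_i,0)^2$ and
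$$R(s)=\min_{b\in[0,\infty)^d}\ \sum_i(\ell_i-b_i)^2+\Big(\frac1{2s}\sum_i\kappa_ib_i\Big)^2 .$$

**Theorem 2.** *Suppose $(\log N)/\sqrt n\to s\in(0,\infty)$ and $d\le k\le n$. Then, in probability,*
$$\min_{C_1,\dots,C_N\text{ diagonal}}L\big([E_1C_1,\dots,E_NC_N]\big)\ \longrightarrow\ R(s).$$
*If $k=o(\sqrt n)$, the limit is the same when the $C_j$ range over all $k\times k$ matrices.*

*Proof.* See Appendix C. ∎

As $s\downarrow0$, $R(s)$ tends to $\sum_{\theta_i<1}\ell_i^2$. Adding sources cannot increase the optimal loss, so with $e^{o(\sqrt n)}$ sources the oracle loses every weak direction. For a single weak direction,
$$R(s)=\frac{\ell_1^2}{1+4s^2/(1-\theta_1)^4}.$$

## 4 Comparison with SVD

An SVD can remove the noise that accumulates in (1).

**Proposition 2.** *Let $d=1$, $\theta_1=\theta<1$ and $N/(n\log n)\to\infty$. Let $\hat u$ be the top left singular vector of $[v_1(Y_1),\dots,v_1(Y_N)]$. Then $L(\theta^\alpha\hat u)\to0$ in probability.*

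*Proof.* See Appendix D. ∎

Table 1 compares the three approaches on this problem.

| Method | Number of sources | Status |
|---|---|---|
| Best blind concatenation | $\exp\big((h(\theta,\theta)+o(1))\,n\big)$ | necessary and sufficient |
| Oracle dimension weights | $\exp\big((\tfrac12(1-\theta)^2+o(1))\sqrt n\big)$ | necessary and sufficient |
| SVD after concatenation | any $N\gg n\log n$ | sufficient |

*Table 1: Sources needed to halve the squared PIP loss of the zero embedding, for one weak direction of known strength $\theta$.*

## 5 Conclusion

For a fixed-rank signal under identically distributed Gaussian noise, we found the exact exponents at which concatenation recovers weak directions, both for blind encodings and for oracle weights.

The obstruction is a nearly isotropic excess in the PIP matrix, which inflates the norms of the word vectors. Our bounds make no claim about losses that ignore the diagonal of that matrix, or about downstream accuracy. We have not treated sources with different signal matrices, or sharp exponents for growing rank.

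# Appendix

## A Preliminaries

Let $z(\theta)=\theta+1/\theta$. Let $G(x)=(x-\sqrt{x^2-4})/2$ for $x\ge2$, the Stieltjes transform of the semicircle law. Then $G(z(\theta))=\theta$ for $\theta\le1$. Unmarked matrix norms are operator norms.

For a symmetric operator $A$ on an $m$-dimensional subspace of $\mathbb R^n$, define
$$Z_\Theta(A)=\int\exp\Big(\frac n2\sum_l\theta_lu_l^\top Au_l-\frac n4\sum_l\theta_l^2\Big)\,dU,$$
where $dU$ is the uniform law on orthonormal frames in that subspace. Let $\pi_{\Theta,A}$ be the probability law with density proportional to the integrand.

The posterior of $U$ given $Y=M+W$ is $\pi_{\Theta,Y}$. If some directions are also given, the others follow the corresponding law for the compression of $Y$ to the orthogonal complement of the given ones.

A sequence $A=A_n$ is *regular* if $m/n\to1$, $\|A\|=O(1)$, and its empirical spectral law tends to the semicircle law. It is *calm* if also $\mu_1(A)\to2$. By interlacing, both properties survive compressions of codimension $o(n)$. An estimate proved for every regular or calm sequence holds uniformly over any sequence of sets from which every selection has that property. To see this, select a nearly worst member for each $n$.

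We use four known results. Put
$$J(\theta,x)=\frac12\int_{\min(\theta,G(x))}^{\theta}(x-z(t))\,dt,\qquad I_\theta(x)=\frac12\int_2^x\sqrt{t^2-4}\,dt-J(\theta,x).$$

**(F1)** [Guionnet and Husson, 2022] If $A$ is regular and $\mu_l(A)\to x_l$ for $l\le d$, then $\frac1n\log Z_\Theta(A)\to\sum_lJ(\theta_l,x_l)$, with the $\theta_l$ in decreasing order.

**(F2)** [Guionnet and Husson, 2022] Set $\theta_{d+1}=0$. The top $d+1$ eigenvalues of $Y$ satisfy a large deviation principle with speed $n$. The good rate function is $\sum_lI_{\theta_l}(x_l)$ on $\{x_1\ge\dots\ge x_{d+1}\ge2\}$, and is infinite elsewhere.

**(F3)** [Anderson et al., 2010, §2.6, with interlacing] For every $\gamma\ge0$ there are $B<\infty$ and $\delta_n\to0$ such that the following holds for large $n$. With probability at least $1-e^{-(\gamma+1)n}$, we have $\|Y\|\le B$ and the spectral law of $Y$ is within Lévy distance $\delta_n$ of the semicircle law. On this event we call $Y$ regular.

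**(F4)** [Benaych-Georges and Nadakuditi, 2011] If $d=1$ and $\theta_1>1$, then $\mu_1(Y)\to z(\theta_1)$, $\mu_2(Y)\to2$ and $\langle v_1,u_1\rangle^2\to1-\theta_1^{-2}$ in probability.

Differentiation gives $2I_\theta'(x)=1/G(x)-\max(\theta,G(x))$. So $I_\theta$ decreases to its zero at $z(\max(\theta,1))$ and increases afterwards. For $\tau\le1$,
$$\frac12\int_2^{z(\tau)}\sqrt{t^2-4}\,dt=\frac{\tau^{-2}-\tau^2}4+\log\tau .$$
Substituting this and integrating $J$ gives
$$\min_{x\ge z(\tau)}I_\theta(x)=h(\theta,\tau)\qquad(\tau<1,\ \tau\le\theta).\tag{3}$$

Call $i$ a *leader* if $\theta_{i-1}>\theta_i$, where $\theta_0=\infty$. For a weak leader $i$, (3) shows that
$$\gamma_i=\min\Big\{\sum_lI_{\theta_l}(x_l):\ x_1\ge\dots\ge x_{d+1}\ge2,\ x_i\ge z(\theta_i)\Big\}.\tag{4}$$
Indeed, the coordinatewise minimisers are already ordered. They are $\max\{z(\theta_i),z(\max(\theta_l,1))\}$ for $l\le i$, and $2$ for $l>i$. This minimum is continuous in the lower bound imposed on $x_i$. Equation (4) also shows that $\gamma_1\le\dots\le\gamma_d$, with equality for tied $\theta_i$.

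## B Proof of Theorem 1

We first prove four lemmas. The first is a standard integration by parts.

**Lemma 1.** *Let $U\sim\pi_{\Theta,A}$, $M=U\Theta U^\top$ and $B=u_lu_l^\top$. In an eigenbasis of $A$,*
$$\mathbb E[B_{aa}-B_{bb}]=n(\mu_a-\mu_b)\,\mathbb E[M_{ab}B_{ab}].$$

*Proof.* For $a\ne b$, replace $U$ by $e^{tX}U$ with $X=v_av_b^\top-v_bv_a^\top$. At $t=0$, the derivative of $B_{ab}$ is $B_{bb}-B_{aa}$, and that of $\frac n2\operatorname{tr}(AM)$ is $n(\mu_a-\mu_b)M_{ab}$. The integral $\int B_{ab}\exp(\frac n2\operatorname{tr}AM)\,dU$ is unchanged by the rotation, so its derivative vanishes. ∎

**Lemma 2.** *Let $u\sim\pi_{\theta,A}$ and $\zeta>\mu_1(A)$. If $g=\frac1n\operatorname{tr}(\zeta-A)^{-1}>\theta$, then*
$$\|\mathbb E\,uu^\top\|\le\frac1{n(\zeta-\mu_1)(g-\theta)}.$$

*Proof.* Let $y_b=\langle u,v_b\rangle^2$ and $\phi_b=\mathbb Ey_b$. By sign symmetry, $\mathbb Euu^\top$ is diagonal in the eigenbasis, with entries $\phi_b$. Lemma 1 gives, for every $b$,
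$$0\le\phi_1-\phi_b=n\theta(\mu_1-\mu_b)\,\mathbb E[y_1y_b]\le n\theta(\zeta-\mu_b)\,\mathbb E[y_1y_b].\tag{5}$$
Divide by $n(\zeta-\mu_b)$ and sum over $b$, using $\sum_by_b=1$. This yields $g\phi_1-\frac1{n(\zeta-\mu_1)}\le\theta\phi_1$. ∎

The next lemma shows that a source with too few outliers singles out no vector as close to a weak direction, however large its first $i-1$ eigenvalues are.

**Lemma 3.** *Let $i$ be a weak leader, and let $\eta>0$ satisfy $\theta_i+\eta<\min(1,\theta_{i-1})$. If $Y$ is regular and $\mu_i(Y)\le z(\theta_i+\eta)$, then*
$$\|\mathbb E[u_lu_l^\top\mid Y]\|=O(1/n)\qquad\text{for every }l\ge i.$$

*Proof.* By passing to subsequences, assume $\mu_a(Y)\to x_a$ for $a\le d$. Let $A$ be the compression of $Y$ to the complement of all directions other than $u_l$. Let $\Theta'$ be $\Theta$ with $\theta_l$ raised by $\eta$. Integrating over $u_l$ first gives
$$\mathbb E\left[\frac{Z_{\theta_l+\eta}(A)}{Z_{\theta_l}(A)}\,\Big|\,Y\right]=\frac{Z_{\Theta'}(Y)}{Z_\Theta(Y)}.\tag{6}$$
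After sorting, the first $i-1$ entries of $\Theta$ and $\Theta'$ agree. In either list, an entry in position $a\ge i$ is at most $\theta_i+\eta\le G(x_a)$, so it contributes zero in (F1). Hence (6) equals $e^{o(n)}$.

Put $x^*=z(\theta_l+\eta/2)$. If $\mu_1(A)\ge x^*$, then (F1) in rank one shows that the ratio inside the expectation is at least $e^{cn-o(n)}$, where
$$c=\frac12\int_{\theta_l+\eta/2}^{\theta_l+\eta}(x^*-z(t))\,dt>0.$$
Here we used that $x\ge z(t)$ for $G(x)\le t\le1$. By Markov's inequality, this case has posterior probability at most $e^{-cn+o(n)}$.

If $\mu_1(A)<x^*$, condition on the other directions and apply Lemma 2 with $\zeta=z(\theta_l+\eta/4)>x^*$. Then $g\to\theta_l+\eta/4$ uniformly, so the conditional second moment has norm $O(1/n)$. Averaging the two cases proves the lemma. ∎

**Lemma 4.** *Let $Y$ be regular, with top eigenvalues tending to $x_1>\dots>x_{d+1}>2$. Suppose $G(x_i)<\theta_i$. Under the posterior, $v_i^\top Mv_i\to\theta_i-G(x_i)$ in probability, and $\mathbb E[\langle v_i,u_l\rangle^2\mid Y]\to0$ whenever $\theta_l\ne\theta_i$.*

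*Proof.* Work in the eigenbasis of $Y$, with all expectations conditional on $Y$. For small fixed $|t|$, (F1) gives
$$\mathbb E\,e^{ntM_{ii}/2}=\frac{Z_\Theta(Y+tv_iv_i^\top)}{Z_\Theta(Y)}=\exp\big(n[J(\theta_i,x_i+t)-J(\theta_i,x_i)+o(1)]\big).$$
Since $\partial_xJ(\theta_i,x_i)=(\theta_i-G(x_i))/2$, Chernoff's bound proves the first claim.

Let $B=u_lu_l^\top$. As $MB=\theta_lB$, we have $\sum_{b\ne i}M_{ib}B_{ib}=(\theta_l-M_{ii})B_{ii}$. Lemma 1 therefore gives
$$\mathbb E[(\theta_l-M_{ii})B_{ii}]=\frac1n\sum_{b\ne i}\frac{\mathbb EB_{ii}-\mathbb EB_{bb}}{\mu_i-\mu_b}=G(x_i)\,\mathbb EB_{ii}+o(1).$$
The last step uses $\sum_bB_{bb}=1$ and the fact that the gaps $|\mu_i-\mu_b|$ are bounded below. With the first claim, this yields $(\theta_l-\theta_i)\mathbb EB_{ii}\to0$. ∎

*Proof of Theorem 1.*

**Lower bound.** Let $i$ be the first index with $\gamma_i>\gamma$. If there is none, there is nothing to prove. Otherwise $i$ is a weak leader.

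Let $\Omega$ be the event that every $Y_j$ is regular and satisfies $\mu_i(Y_j)\le z(\theta_i+\eta)$. For small enough $\eta$, (F2), (F3), (4) and a union bound give $\Pr(\Omega)\to1$. This event depends only on the spectra.

The law of a spectrum does not depend on $U$. Hence the spectra of the other sources are independent of $(U,Y_j)$, and conditioning on them leaves the posterior $\pi_{\Theta,Y_j}$ unchanged. We may assume $\mathbb EL\le\|K\|_F^2$, so that $\mathbb E\operatorname{tr}\hat K\le\sqrt n\,\mathbb E\|\hat K\|_F=O(\sqrt n)$. For $l\ge i$, Lemma 3 gives
$$\mathbb E[1_\Omega b_l]=\sum_j\mathbb E\Big[1_\Omega\operatorname{tr}\big(F_jF_j^\top\,\mathbb E[u_lu_l^\top\mid Y_j]\big)\Big]\le O(1/n)\,\mathbb E\operatorname{tr}\hat K\to0 .$$
By (1),
$$\mathbb EL\ge\sum_{l\ge i}\mathbb E\big[1_\Omega(\ell_l^2-2\ell_lb_l)\big]\to\sum_{l\ge i}\ell_l^2 .$$

**Upper bound.** Fix a leader $i$ with $\gamma_i<\gamma$. Take the minimiser in (4) if $i$ is weak, and the zero of the rate function if $i$ is strong. Add a small positive multiple of $(d+1,d,\dots,1)$. By continuity, the resulting point is interior to a closed box $\mathcal B_i\subset\{x_1>\dots>x_{d+1}>2\}$ on which $G(x_i)<\theta_i$ and the rate is below $\gamma$.

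Let $\mathcal E_{ij}$ be the event that the top eigenvalues of $Y_j$ lie in $\mathcal B_i$, and let $p_i$ be its probability. By (F2), $Np_i\to\infty$. By (F3), $Y_j$ is regular with probability $1-o(1)$ given $\mathcal E_{ij}$. Define
$$S_i=\frac1{Np_i}\sum_j1_{\mathcal E_{ij}}\,v_i(Y_j)v_i(Y_j)^\top .$$

Given $U$, the summands are independent, so $\mathbb E\|S_i-\mathbb E[S_i\mid U]\|_F^2\le1/(Np_i)\to0$. The conditional mean commutes with every orthogonal matrix that commutes with $M$. It therefore has the form
$$\mathbb E[S_i\mid U]=\sum_l\beta_{il}u_lu_l^\top+\beta_{i0}P_0,\qquad\beta_{il}=\mathbb E[\langle v_i(Y_1),u_l\rangle^2\mid\mathcal E_{i1}],$$
with equal coefficients for tied $\theta_l$. Its trace is one, so $\|\beta_{i0}P_0\|_F\le(n-d)^{-1/2}$. By Lemma 4, $\beta_{il}\to0$ when $\theta_l\ne\theta_i$, and $\sum_l\theta_l\beta_{il}$ is bounded away from zero. Thus $\beta_{ii}$ is bounded away from zero, and
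$$\mathbb E\Big\|S_i/\beta_{ii}-\sum_{l:\,\theta_l=\theta_i}u_lu_l^\top\Big\|_F^2\to0 .$$

Give column $i$ of source $j$ the weight $\mu_i(Y_j)^{-\alpha}\sqrt{\ell_i/(Np_i\beta_{ii})}$ on $\mathcal E_{ij}$. Do this for every leader with $\gamma_i<\gamma$, and set all other weights to zero. Then $\hat K=\sum_i\ell_iS_i/\beta_{ii}$, whose loss has the stated limit. ∎

### B.1 Proof of Proposition 1

Choose $\eta>0$ with $\theta+2\eta<1$ and $I_\theta(z(\theta+2\eta))>\limsup(\log N)/n$. For $\theta_l\le\theta$, let $A_{jl}$ be the compression of $Y_j$ to the complement of all directions other than $u_l$. It is also the compression of $\theta_lu_lu_l^\top+W_j\preceq\theta u_lu_l^\top+W_j$.

Let $\Omega_{jl}$ be the event that $A_{jl}$ is regular and $\mu_1(A_{jl})\le z(\theta+2\eta)$. By (F2) in rank one, (F3) and interlacing, the intersection $\Omega$ of these at most $Nd$ events has probability tending to one.

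Put $T^2=\sum_{\theta_l\le\theta}\ell_l^2$, and assume $\mathbb EL\le T^2$, since otherwise we are done. For each $j$, condition on the inputs of $F_j$ and on the other directions. On $\Omega_{jl}$, Lemma 2 with $\zeta=z(\theta+\eta)$ bounds the conditional mean of $u_lu_l^\top$ by $O(1/n)$ times the projector $P_0+u_lu_l^\top$. Summing over $j$ and using (1),
$$\mathbb E[1_\Omega b_l]\le O(1/n)\,\mathbb E[\operatorname{tr}P_0\hat K+b_l]\le O(1/n)\,\mathbb E\big[\sqrt{nL}+\ell_l+\sqrt L\big]=O(T/\sqrt n).$$
Since $\sum_{\theta_l\le\theta}\ell_l\le\sqrt d\,T$, we obtain $\mathbb EL\ge\big(\Pr(\Omega)-O(\sqrt{d/n})\big)T^2$. ∎

## C Proof of Theorem 2

We need the probability of an overlap of order $n^{-1/2}$. In the next two lemmas, $t\ge0$ is fixed and $P$ is a deterministic orthogonal projector on $\mathbb R^n$ of rank $q=o(\sqrt n)$.

**Lemma 5.** *Let $A$ be calm, $\theta<1$, $\kappa=(1-\theta)^2$ and $u\sim\pi_{\theta,A}$. Then*
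$$\Pr\big(\kappa|Pu|^2\ge t/\sqrt n\big)\le\exp\big(-t\sqrt n/2+o(\sqrt n)\big),$$
*with equality when $P$ projects onto $v_1(A)$.*

*Proof.* Choose $\zeta>\mu_1(A)$ so that $\Sigma=(n\theta)^{-1}(\zeta-A)^{-1}$ has trace one. Calmness gives $\zeta\to z(\theta)$ and $n\|\Sigma\|\to1/\kappa$. Let $g=\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian.

Put $r(u)=u^\top\Sigma^{-1}u/m$. The density of $g/|g|$ is proportional to $r^{-m/2}$, and that of $\pi_{\theta,A}$ is proportional to $e^{-mr/2}$. So $\pi_{\theta,A}$ is the law of $g/|g|$ reweighted by
$$\omega=\exp\Big(-\frac m2(r-1-\log r)\Big)\le1,\qquad r=\frac{|\xi|^2}{m|g|^2}.$$
Both $|\xi|^2/m$ and $|g|^2$ have mean one and variance $O(1/n)$. Hence $\mathbb E\omega$ is bounded away from zero, and it suffices to prove the upper bound for $g/|g|$.

Fix $\varepsilon\in(0,1)$. Bernstein's inequality shows that $\Pr(|g|^2<1-\varepsilon)$ is exponentially small in $n$. Also, $|Pg|^2$ is stochastically at most $\|\Sigma\|\chi_q^2$, and
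$$\Pr(\chi_q^2\ge x)\le\varepsilon^{-q/2}e^{-(1-\varepsilon)x/2}.$$
Taking $x=(1-\varepsilon)t/(\kappa\sqrt n\,\|\Sigma\|)$ and letting $\varepsilon\downarrow0$ proves the upper bound.

For the lower bound, use the eigenbasis of $A$. Require $\xi_1^2/\sqrt n\in[t+\varepsilon,t+2\varepsilon]$. Require also that the contributions of the other coordinates to $|\xi|^2/m$ and $|g|^2$ lie within a large constant times $n^{-1/2}$ of their means. By independence and Chebyshev's inequality, this event has probability at least $\exp(-(t/2+\varepsilon)\sqrt n-o(\sqrt n))$.

On this event, $|g|^2$ and $r$ are $1+O(n^{-1/2})$. So $\omega$ is bounded below, and $\kappa g_1^2/|g|^2\ge t/\sqrt n$ for large $n$. Let $\varepsilon\downarrow0$. ∎

**Lemma 6.** *Let $A$ be calm, let all $\theta_l<1$, and let $U\sim\pi_{\Theta,A}$. Then*
$$\Pr\Big(\sum_l\kappa_l|Pu_l|^2\ge t/\sqrt n\Big)\le\exp\big(-t\sqrt n/2+o(\sqrt n)\big).$$

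*Proof.* Let $A_l$ be the compression of $A$ to the complement of $u_1,\dots,u_{l-1}$. Let $Q$ be the law that draws each $u_l$ in turn from $\pi_{\theta_l,A_l}$. The density of $\pi_{\Theta,A}$ with respect to $Q$ is proportional to $\prod_lZ_{\theta_l}(A_l)$.

By interlacing, the spectrum of $A_l$ lies in the box $\prod_b[\mu_{b+l-1}(A),\mu_b(A)]$. This box has $\ell^1$-diameter at most $2d\|A\|$, and all spectra in it are calm. On the box, Lemma 2 gives
$$0\le\frac{\partial\log Z_{\theta_l}}{\partial\mu_b}=\frac{n\theta_l}2\,\mathbb E\langle u,v_b\rangle^2=O(1).$$
Thus each $\log Z_{\theta_l}(A_l)$ varies by $O(1)$, and $d\pi_{\Theta,A}/dQ=O(1)$.

Under $Q$, each $T_l=\sqrt n\,\kappa_l|Pu_l|^2$ satisfies Lemma 5 conditionally on the earlier directions. For $\varepsilon>0$, cover $\{\sum_lT_l\ge t\}$ by finitely many events $\bigcap_l\{T_l\ge t_l\}$ with $t_l\ge0$ and $\sum_lt_l\ge t-\varepsilon$. Multiply the conditional bounds and let $\varepsilon\downarrow0$. ∎

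Given $t>0$, call a unit vector $v$ *$(i,t)$-useful* if $\langle v,u_i\rangle^2\ge t/\sqrt n$ and $\langle v,u_l\rangle^2\le n^{-2}$ for all $l\ne i$.

**Lemma 7.** *For every $i$ and fixed $t>0$, one of $v_1(Y),\dots,v_d(Y)$ is $(i,t)$-useful with probability at least $\exp(-\kappa_it\sqrt n/2-o(\sqrt n))$.*

*Proof.* Let $H$ be the complement of the directions other than $u_i$. Let $A$ be the compression of $Y$ to $H$, with top eigenpair $(\nu,w)$. Fix $t'>t$. We first show that
$$\Pr\big(\nu-\mu_2(A)\ge1/n,\ \langle w,u_i\rangle^2\ge t'/\sqrt n\big)\ge\exp\big(-\kappa_it'\sqrt n/2-o(\sqrt n)\big).\tag{7}$$

If $\theta_i>1$, this follows from (F4). If $\theta_i<1$, then $A$ is calm with probability tending to one, by (F2) and (F3). Its ordered eigenvalues have density proportional to
$$Z_{\theta_i}(A)\,e^{-\frac n4\sum_a\mu_a^2}\prod_{a<b}(\mu_a-\mu_b).$$
Adding $1/n$ to $\mu_1$ increases the first and last factors. On calm spectra it multiplies the middle factor by at least $e^{-2}$. So with probability bounded away from zero, $A$ is calm and has top gap at least $1/n$. Given $H$ and $A$, we have $u_i\sim\pi_{\theta_i,A}$, and Lemma 5 yields (7).

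If $d=1$, we are done. Otherwise, decompose $\mathbb R^n=H^\perp\oplus\mathbb Rw\oplus(H\cap w^\perp)$ and write
$$Y=\begin{pmatrix}D&f&X^\top\\ f^\top&\nu&0\\ X&0&A'\end{pmatrix},\qquad S=D-\nu+X^\top(\nu-A')^{-1}X .$$
Given $U$ and $A$, the blocks $D$, $f$ and $X$ are independent and Gaussian. The block $D$ contains an independent Gaussian multiple of the identity, with standard deviation of order $n^{-1/2}$. Hence $\|S^{-1}\|\le n$ and $\|X\|\le2$ with probability $1-o(1)$. Independently, $|f|\le n^{-5}$ with probability at least $n^{-5d}$.

Suppose these events and the event in (7) hold. Let $Y'$ be $Y$ with its middle row and column removed. Block inversion gives $\|(Y'-\nu)^{-1}\|=O(n^3)$. Since $A'\prec\nu I$, interlacing shows that $Y'$ has at most $d-1$ eigenvalues above $\nu$.

If $f$ is replaced by zero, then $w$ is therefore one of the top $d$ eigenvectors, and its eigenvalue is isolated by a constant times $n^{-3}$. By the Weyl and Davis–Kahan inequalities, restoring $f$ preserves its position and moves it by $O(n^{-2})$. The resulting eigenvector is $(i,t)$-useful. Let $t'\downarrow t$. ∎

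*Proof of Theorem 2.*

**Lower bound.** For diagonal weights, consider the projectors onto the individual source columns. For general $C_j$ and $k=o(\sqrt n)$, consider the projectors onto the column spaces of the sources. In either case there are at most $nN$ projectors, and each is determined by one $Y_j$.

Compress each $Y_j$ to the complement of the strong directions. By (F2) and (F3) applied to the weak part of the signal, all $N$ compressions are calm with probability tending to one.

Fix $\varepsilon>0$. Apply Lemma 6 conditionally on $Y_j$ and the strong directions, and take a union bound. With probability tending to one, every one of the projectors satisfies
$$\sum_i\kappa_i|Pu_i|^2\le(2s+\varepsilon)/\sqrt n .$$
Whatever the $C_j$, each column of $\hat E$ lies in the range of one of these projectors. Summing over columns gives
$$\sum_i\kappa_ib_i\le(2s+\varepsilon)\operatorname{tr}\hat K/\sqrt n .$$
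At the optimum $L\le\|K\|_F^2$, so the $b_i$ are bounded and $\operatorname{tr}P_0\hat K=\operatorname{tr}\hat K-O(1)$. Now (1) gives $L\ge R(s+\varepsilon/2)-o(1)$. Let $\varepsilon\downarrow0$.

**Upper bound.** Fix $t_i>0$ with $\kappa_it_i<2s$. Let $p_i$ be the probability in Lemma 7 for $t=t_i$. By invariance it is the same for every $U$, and $Np_i\ge e^{c\sqrt n}$ for some $c>0$. From each source with an $(i,t_i)$-useful vector among its top $d$ eigenvectors, take the first such vector $w_j$. Put
$$S_i=\frac1{Np_i}\sum_j\frac{w_jw_j^\top}{\langle w_j,u_i\rangle^2}.$$

Given $U$, the Frobenius variance of $S_i$ is at most $n/(t_i^2Np_i)\to0$. Its conditional mean is invariant under sign changes of the $u_l$ and rotations of their complement. So that mean equals
$$u_iu_i^\top+\sum_{l\ne i}O(n^{-3/2})\,u_lu_l^\top+\beta_iP_0,\qquad0\le(n-d)\beta_i\le\sqrt n/t_i .$$

For fixed $b\in[0,\infty)^d$, the matrix $\sum_ib_iS_i$ is the PIP matrix of a dimension-weighted concatenation. Up to an error that vanishes in probability, its loss is at most
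$$\sum_i(\ell_i-b_i)^2+\Big(\sum_ib_i/t_i\Big)^2 .$$
Let $1/t_i\downarrow\kappa_i/(2s)$ and minimise over $b$. ∎

## D Proof of Proposition 2

Write $u=u_1$ and $\phi_b=\mathbb E[\langle u,v_b\rangle^2\mid Y]$. By (5), $\phi_1$ is the largest $\phi_b$, so $\sum_b|\phi_b-1/n|\le2\min(1,n\phi_1-1)$. Since $\mathbb E\,u^\top Yu=\mathbb E\operatorname{tr}Y=\theta$,
$$\theta-\frac\theta n=\mathbb E\sum_b\mu_b\Big(\phi_b-\frac1n\Big)\le8\,\mathbb E[n\phi_1-1]+2\,\mathbb E\big[\|Y\|\,1_{\|Y\|>4}\big].$$
The last term tends to zero. Hence $\beta=\mathbb E\phi_1\ge(1+\theta/9)/n$ for large $n$.

By symmetry,
$$\Sigma=\mathbb E[v_1v_1^\top\mid u]=\beta uu^\top+\frac{1-\beta}{n-1}P_0 .$$
Its top eigengap is at least $\beta-1/n$, which is at least a constant times $\beta$. The matrix Bernstein inequality for averages of independent rank-one projectors [Tropp, 2015] gives
$$\mathbb E\Big\|\frac1N\sum_jv_1(Y_j)v_1(Y_j)^\top-\Sigma\Big\|=O\Big(\sqrt{\frac{\beta\log n}N}+\frac{\log n}N\Big)=o(\beta).$$
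By the Davis–Kahan inequality, $\langle\hat u,u\rangle^2\to1$ in probability. Finally, $L(\theta^\alpha\hat u)=2\ell_1^2(1-\langle\hat u,u\rangle^2)$. ∎
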